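\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{procedure}[theorem]{Procedure}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\labelenumi}{(\roman{enumi})}

\begin{document}

\title{Optimal orders of reflections in unrestricted Douglas--Rachford algorithms for smooth convex sets in Euclidean space}
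\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An unrestricted Douglas--Rachford (DR) algorithm for the convex feasibility problem performs $r$ reflections, in an order left to the user, and then takes one average. We determine how much speed this freedom can provide. Consider finitely many intersecting closed convex sets in $\R^d$, each of which is an affine subspace or has boundary curvature at most $1/\rho$. Let $\kappa$ be the constant in a linear error bound and let $\delta$ be the initial distance to the intersection. With the best $r$ and the best order, idle steps being allowed, the worst-case number of reflections needed to halve this distance is, up to absolute constants,
\[
\min\Big\{\kappa^{2},\ \kappa\sqrt{d\,(1+\kappa\delta/\rho)}\Big\}\qquad(d\ge3,\ \kappa\ge2).
\]
Thus the order alone improves the classical bound $\kappa^2$ to $\kappa^{3/2}$ for curved sets when $d$ and $\delta/\rho$ are fixed, and to $\kappa\sqrt d$ for any number of linear constraints. The lower bound applies to every method built from reflections and convex combinations. Given $\kappa$, $\rho$ and an upper bound for $\delta$, an explicit randomized rule attains the corresponding upper bound within a factor $O(\sqrt{\log(2\kappa)})$. It uses additional searches for the most remote set, whose number we also bound.
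\end{abstract}

\section{Preliminaries}\label{sec1}

We work in $\R^d$, $d\ge2$, with the Euclidean inner product $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|$. The identity operator is $Id$, the closed ball with centre $x$ and radius $t$ is $B(x,t)$, and $|A|$ is the Lebesgue measure of a set $A$. We write $t_+=\max\{t,0\}$, $t_-=(-t)_+$ and $\mathbb N=\{0,1,\dots\}$, and we agree that $1/\infty=0$. All constants hidden in $O(\cdot)$ are absolute. For a nonempty, closed and convex set $D$, the metric projection onto $D$ is $P_D$ and the reflection in $D$ is $R_D=2P_D-Id$.

\begin{lemma}\label{standard}
The operators $P_D$, $Id-P_D$ and $R_D$ are nonexpansive, and $P_D(P_Dz+t(z-P_Dz))=P_Dz$ for all $z$ and all $t\ge0$. The function $\dist(\cdot,D)$ is convex. At each $z\notin D$ it is differentiable, with gradient $(z-P_Dz)/\dist(z,D)$.
\end{lemma}
\begin{proof}
See \cite{BC}.
\end{proof}

\begin{lemma}\label{fejer}
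Let $V$ be a nonexpansive operator which fixes each point of a nonempty, closed and convex set $C$, and let $S=2^{-1}(Id+V)$. Then $\|Sx-c\|^2\le\|x-c\|^2-\|Sx-x\|^2$ for all $x\in\R^d$ and $c\in C$. In particular,
\[
\dist(Sx,C)^2\le\dist(x,C)^2-\tfrac14\|Vx-x\|^2 .
\]
\end{lemma}
\begin{proof}
Apply the parallelogram law to $x-c$ and $Vx-c$, and then take $c=P_Cx$.
\end{proof}

The following elementary inequality holds for a unit vector $n$, a vector $\zeta$ and $t>0$:
\begin{equation}\label{norm}
\|tn+\zeta\|\le\frac{t^2+\|tn+\zeta\|^2}{2t}=t+\ip{n}{\zeta}+\frac{\|\zeta\|^2}{2t}.
\end{equation}

\begin{definition}
For $0<\rho<\infty$, a set $D$ is \emph{$\rho$-smooth} if $D=K+B(0,\rho)$ for some nonempty, closed and convex set $K$. The \emph{$\infty$-smooth} sets are the closed half-spaces. A set is \emph{flat} if it is a closed half-space or an affine subspace, and \emph{$\rho$-admissible} if it is flat or $\rho$-smooth.
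\end{definition}

\begin{example}
Half-spaces, and balls and solid circular cylinders of radius at least $\rho$, are $\rho$-smooth. By Blaschke's rolling theorem \cite[Section 3.2]{Sch}, so is every convex body with a $C^2$ boundary whose principal curvatures are at most $1/\rho$. A $\rho$-smooth set is $\rho'$-smooth for each $\rho'\le\rho$.
\end{example}

\begin{definition}\label{signed}
Let $D$ be $\rho$-admissible and let $z\notin D$. The \emph{signed violation} $s_{D,z}:\R^d\to\R$ is
\[
s_{D,z}(y):=\begin{cases}
\ip{z-P_Dz}{y-P_Dz}/\dist(z,D)&\text{if $D$ is flat},\\
\dist(y,K)-\rho&\text{if $D=K+B(0,\rho)$ is not flat}.
\end{cases}
\]
\end{definition}

\begin{remark}\label{computable}
If $D$ is $\rho$-smooth, then $s_{D,z}(y)_+=\dist(y,D)$. Hence the positive part of $s_{D,z}$ can always be computed from $P_D$.
\end{remark}

\section{Introduction}\label{sec2}

The \emph{convex feasibility problem} asks for a point in the intersection $C=\bigcap_{i=1}^mC_i$ of closed and convex sets. The DR algorithm \cite{DR,LM} treats two sets by reflecting in both and averaging the result with the current point. Borwein and Tam \cite{BT} applied this step cyclically to pairs of sets. Censor and Mansour \cite{CM} defined DR operators with $r$ reflections, and Arag\'on Artacho, Censor and Gibali \cite{ACG} arranged these into a cyclic algorithm. In their experiments, $r=10$ and $r=20$ were about twice as fast as $r=2$. Barshad, Gibali and Reich \cite{BGR} then released the order of the sets. Working in Hilbert space, they proved weak convergence to a solution when $C$ has an interior point and the blocks of sets recur quasi-periodically. Their results do not distinguish good orders from bad ones. Here we ask how fast their algorithm becomes when the order is chosen well.

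Write $R_i=R_{C_i}$. We adjoin the vacuous constraint $C_0=\R^d$, so that $R_0=Id$ is an idle step.

\begin{definition}[\cite{BGR}]
Given an integer $r\ge2$, a \emph{control} $f:\mathbb N\to\{0,\dots,m\}$ and a point $x_0$, the \emph{unrestricted DR algorithm} is
\begin{equation}\label{alg}
x_{n+1}:=S_nx_n,\qquad S_n:=2^{-1}\big(Id+R_{f((r-1)n+r-1)}\cdots R_{f((r-1)n+1)}R_{f((r-1)n)}\big).
\end{equation}
\end{definition}

We charge $r$ reflections for each iteration, including the idle ones, and we do not require $f$ to be onto. For a \emph{word} $w=(i_1,\dots,i_k)$ with letters in $\{1,\dots,m\}$, put $|w|=k$, $R_w=R_{i_k}\cdots R_{i_1}$ and $\cT_w=2^{-1}(Id+R_w)$. The empty word gives $R_w=Id$. If every block in \eqref{alg} begins and ends with $0$, then $S_n$ can be any $\cT_w$ with $|w|\le r-2$. All our controls have this form.

Let $F(y):=\max_{1\le i\le m}\dist(y,C_i)$, and let $i(y)$ be the least index at which this maximum is attained. We call $C_{i(y)}$ the \emph{most remote set} from $y$.

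\begin{assumption}\label{A}
The sets $C_1,\dots,C_m\subset\R^d$ are $\rho$-admissible, where $0<\rho\le\infty$, and $C\neq\emptyset$. The point $x_0$ and the numbers $\delta>0$ and $\kappa\ge1$ satisfy $\dist(x_0,C)\le\delta$ and
\begin{equation}\label{EB}
\dist(y,C)\le\kappa F(y)\qquad\text{for all }y\in B(x_0,3\delta).
\end{equation}
\end{assumption}

For flat sets such a $\kappa$ exists by Hoffman's theorem \cite{Hof}. It also exists under the interior point hypothesis of \cite{ACG,BGR}. Indeed, if $B(c,\epsilon)\subset C$, then $(\epsilon y+F(y)c)/(\epsilon+F(y))\in C$, and so $\dist(y,C)\le\|y-c\|F(y)/\epsilon$.

Projection onto the most remote set multiplies $\dist(\cdot,C)^2$ by at most $1-\kappa^{-2}$. Thus $O(\kappa^2)$ steps halve the error. This estimate goes back to the relaxation method of Agmon \cite{Ag} and of Motzkin and Schoenberg \cite{MS}; see also \cite{BB}.

The closest earlier work on long products of reflections concerns linear equations. Han, Su and Xie \cite{HSX} analysed the $r$-set DR method with independently sampled rows. For every $r$, their bound on the number of reflections is at least quadratic in the scaled condition number. Steinerberger \cite{St} obtained a quadratic bound for averages of random reflections. Shao \cite{Shao} averaged cyclic reflections; his bound is linear in the condition number for random matrices and essentially quadratic in the worst case. Better worst-case bounds are known if a momentum term is added \cite{LW}, but this changes the algorithm. We know of no earlier worst-case bound that is subquadratic in $\kappa$ for \eqref{alg} with three or more curved sets.

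Define
\begin{equation}\label{law}
\Gamma(t):=1+\frac{\kappa t}{\rho},\qquad \cN:=\min\Big\{\kappa^2,\ \kappa\sqrt{d\,\Gamma(\delta)}\Big\}.
\end{equation}
We prove that a good order halves the error with $O(\cN)$ reflections, and that this is optimal in all the parameters when $d\ge3$ and $\kappa\ge2$. For fixed $d$ and fixed $\delta/\rho>0$, the optimal exponent of $\kappa$ is therefore $3/2$. The result is similar in spirit to the acceleration of gradient descent by its step sizes alone \cite{AP}. The lower bound holds for the following class of methods.

\begin{definition}\label{reach}
A point is \emph{reachable from $x_0$ with $N$ reflections} if it lies in $\conv\{y_0,\dots,y_N\}$, where $y_0=x_0$ and $y_{k+1}=R_{i_k}\tilde y_k$ for some index $i_k$ and some $\tilde y_k\in\conv\{y_0,\dots,y_k\}$.
\end{definition}

The iterate $x_n$ in \eqref{alg} is reachable with $rn$ reflections. The definition also covers varying $r$, relaxed projections, string averaging, ergodic means and Halpern iterations anchored at earlier iterates.

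By Lemma \ref{fejer}, a good word is a short one that moves the current point far. For two lines meeting at a small angle such a word is easy to find: the product of the two reflections is a rotation, and one repeats it, as in Grover's algorithm \cite{Gr}. More generally, Breuillard and Fujiwara \cite[Proposition 9.3]{BF} proved that finitely many Euclidean isometries without a common fixed point have a positive linear rate of escape. We need a quantitative statement of this kind at a finite scale, for operators which have common fixed points and are not isometries. We obtain it by integrating over a ball and comparing the volume that a reflection takes from one side of a boundary with the volume it delivers to the other side.

That argument only shows that a good word exists. The next procedure finds one. It follows an auxiliary point $y_t$ and reflects it in the set most remote from its running average. The form of the jump rate is borrowed from the bouncy particle sampler \cite{PW,BVD}, with $y_t$ in the role of the velocity.

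\begin{procedure}\label{proc}
The input consists of $x\in\R^d$, $\Delta>0$, $M\ge1$ and an integer $N\ge1$. The output is a word $w$ with $|w|\le N$ and a point $\xi\in B(x,2\Delta)$. Put
\[
h:=d\log(16M),\qquad t_0:=\frac{h}{2\Delta},\qquad t_1:=Mt_0 .
\]
\begin{enumerate}
\item If $F(x)>\Delta/2$, return $w=(i(x))$ and $\xi=x$.
\item Otherwise draw $\xi_{t_0}$ and $y_{t_0}$ independently and uniformly from $B(x,\Delta)$. For $t\ge t_0$ let
\[
\xi_t:=\frac1t\Big(t_0\xi_{t_0}+\int_{t_0}^ty_\tau\dd\tau\Big).
\]
The right-continuous, piecewise constant process $y_t$ jumps from $y$ to $R_{i(\xi_t)}y$ at rate $\lambda(t,\xi_t,y)_+$, where
\[
\lambda(t,\xi,y):=\begin{cases}s_{C_{i(\xi)},\xi}(y)&\text{if }tF(\xi)>h,\\ 0&\text{otherwise.}\end{cases}
\]
\item Stop as soon as $y_t\notin B(x,2\Delta)$, or $t=t_1$, or $N$ jumps have occurred. Return the word of the indices used in the jumps, and $\xi=\xi_t$.
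\end{enumerate}
\end{procedure}

Until step (ii) is stopped, the rate is at most $F(y_t)\le F(x)+2\Delta\le3\Delta$. Hence the process can be simulated exactly: run a Poisson clock of rate $3\Delta$ and, whenever it rings, jump with probability $\lambda_+/(3\Delta)$. The mean number of rings is at most $3Mh/2$. By Remark \ref{computable}, each ring requires one search for the most remote set and one further projection.

Section \ref{sec3} contains the statements of the main theorems and some comments on their scope. The lemmata behind them are proved in Section \ref{sec4}, and the theorems are deduced in Section \ref{sec5}.

\section{Main results}\label{sec3}

The first theorem gives the rate attained by a good order.

\begin{theorem}\label{thm1}
Let Assumption \ref{A} hold, and write $E_n=\dist(x_n,C)$ for the iterates \eqref{alg}.
\begin{enumerate}
\item For each $r\ge3$ there is a control such that $E_{n+1}^2\le(1-\theta_n)E_n^2$ for all $n$, where
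\[
\theta_n=\max\bigg\{\frac1{\kappa^2},\ \frac1{400}\min\Big\{\frac{(r-2)^2}{d\kappa^2},\frac1{\Gamma(E_n)}\Big\}\bigg\}.
\]
The iterates converge to a point $x_*\in C$, and $\|x_n-x_*\|\le2E_n$.
\item For a suitable $r$, this control achieves $E_n\le E_0/2$ with $rn=O(\cN)$ reflections.
\item Let $0<\varepsilon<1$. If $r$ may be changed after each halving, then $E_n\le\varepsilon\delta$ can be achieved with
\[
O\Big(\kappa^{3/2}\sqrt{d\,\delta/\rho}+\kappa\sqrt d\,\log(2/\varepsilon)\Big)
\]
reflections.
\item If all the sets are balls with radii in $[\rho,\bar\rho]$ and $\delta\le\bar\rho$, then (i) and (ii) also hold with the function $\Gamma$ replaced by the constant $3\bar\rho/\rho$.
\end{enumerate}
\end{theorem}

The control in Theorem \ref{thm1} depends on the sets and on $x_0$, and the cost of finding it is not counted. The second theorem gives an explicit control and bounds that cost. It assumes $\Gamma(\delta)\le\kappa^2$. In the opposite case $\cN=\kappa^2$, and projections onto the most remote set already attain this order.

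\begin{theorem}\label{thm2}
Let Assumption \ref{A} hold and suppose that $\Gamma:=\Gamma(\delta)\le\kappa^2$. Put
\[
M:=\kappa/\sqrt\Gamma,\qquad r:=2+\big\lceil 8M\sqrt{d\log(16M)}\,\big\rceil,\qquad\delta_0:=\delta .
\]
Given $x_n$ and $\delta_n>0$, let $(w,\xi)$ be the output of Procedure \ref{proc} with $x=x_n$, $\Delta=\delta_n/(28\sqrt\Gamma)$ and $N=r-2$. If $\delta_n=0$, let $w$ be empty and $\xi=x_n$. Define $x_{n+1}$ and $\delta_{n+1}\ge0$ by
\[
x_{n+1}:=\cT_wx_n,\qquad
\delta_{n+1}^2:=\min\big\{\delta_n,\ \|x_n-\xi\|+\kappa F(\xi)\big\}^2-\|x_{n+1}-x_n\|^2 .
\]
Then these sequences are well defined and have the following properties.
\begin{enumerate}
\item We always have $\dist(x_n,C)\le\delta_n$, and $\E\,\delta_n^2\le\big(1-\frac1{6400\,\Gamma}\big)^n\delta^2$. The iterates converge almost surely to a point of $C$.
\item The bound $\E\,\delta_n^2\le\delta^2/4$ is reached with $O\big(\kappa\sqrt{d\,\Gamma\log(2\kappa)}\big)$ reflections, including those of the auxiliary point. The expected number of searches for the most remote set is $O\big(\kappa d\sqrt\Gamma\log(2\kappa)\big)$.
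\end{enumerate}
\end{theorem}

The third theorem shows that Theorem \ref{thm1}(ii) cannot be improved, even when $C$ has an interior point.

\begin{theorem}\label{thm3}
There is an absolute constant $c>0$ with the following property. For all $d\ge3$, $\kappa\ge2$, $\delta>0$ and $0<\rho\le\infty$, there exist $\rho$-smooth sets $C_1,\dots,C_d\subset\R^d$ and a point $x_0$ such that:
\begin{enumerate}
\item $C$ has an interior point, $\dist(x_0,C)=\delta$, and $\dist(\cdot,C)\le\kappa F$ on all of $\R^d$;
\item if a point $y$ with $\dist(y,C)\le\delta/2$ is reachable from $x_0$ with $N$ reflections, then $N\ge c\,\cN$.
\end{enumerate}
\end{theorem}

\begin{remark}\leavevmode
\begin{itemize}
\item[(a)] None of the counts depends on $m$, although one search for the most remote set may take $m$ projections. For fixed $m$, $d$ and $\delta/\rho$, the expected total number of projections in Theorem \ref{thm2}(ii) grows at most like $\kappa^{3/2}\log(2\kappa)$.
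\item[(b)] The test problems in \cite{ACG} are systems of linear inequalities and families of balls. For the former, written as half-spaces, we may take $\rho=\infty$. For the latter, Theorem \ref{thm1}(iv) applies once $\delta\le\bar\rho$. In both cases the bound is linear in $\kappa$.
\item[(c)] The theorems carry over to sets of the form $C_i\times\mathcal H'$ in a Hilbert space $\R^d\times\mathcal H'$, since the second coordinate never changes. Theorem \ref{thm3} with $d\ge\kappa^2$ thus shows that no dimension-free improvement of $\kappa^2$ is possible, even for half-spaces.
\item[(d)] Momentum methods leave the convex hull in Definition \ref{reach}, so Theorem \ref{thm3} does not apply to them. We do not claim an advantage over them in arithmetic cost. We have not optimized the numerical constants.
\end{itemize}
\end{remark}

\section{Auxiliary results}\label{sec4}

The first lemma contains everything we use about admissible sets in the upper bounds. For $t\ge0$, put
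\[
J(t):=(1-2t/\rho)_+^{\,d}.
\]

\begin{lemma}\label{lem1}
Let $D$ be $\rho$-admissible and let $z\notin D$. Put $v=\dist(z,D)$, $a=(z-P_Dz)/v$ and $s=s_{D,z}$.
\begin{enumerate}
\item For all $y$, we have $v+\ip{a}{y-z}\le s(y)\le\dist(y,D)$.
\item If $s(y)>0$, then
\[
\|R_Dy-z\|^2\ge\|y-z\|^2+4s(y)\Big(v-\frac{\|y-z\|^2}{2\rho}\Big).
\]
\item For every Borel function $g\ge0$,
\[
\int_{\{s>0\}}s(y)J(s(y))\,g(R_Dy)\dd y\le\int s(y)_-\,g(y)\dd y .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose first that $D$ is flat. Then $s(y)=v+\ip a{y-z}$ is $1$-Lipschitz and nonpositive on $D$, which gives (i). Let $\sigma=R_D$ if $D$ is affine, and let $\sigma$ be the reflection in the boundary hyperplane if $D$ is a half-space. This is an isometric involution. It agrees with $R_D$ on $\{s>0\}$, and $\sigma z=z-2va$. Hence
\[
\|\sigma y-z\|^2=\|y-z+2va\|^2=\|y-z\|^2+4vs(y),
\]
which gives (ii). Applying this identity to $\sigma y$ shows that $s\circ\sigma=-s$. Now (iii) follows from the change of variables $y\mapsto\sigma y$ and from $J\le1$.

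Suppose next that $D=K+B(0,\rho)$ is not flat. The function $s$ is convex and equals $\dist(\cdot,D)$ near $z$, so its gradient at $z$ is $a$. Since $s_+=\dist(\cdot,D)$, we obtain (i).

If $s(y)>0$, write $y=P_Ky+(\rho+s(y))n$ with $\|n\|=1$. Then $R_Dy=y-2s(y)n$, and therefore
\[
\|R_Dy-z\|^2-\|y-z\|^2=4s(y)\big(s(y)+\ip n{z-y}\big).
\]
By \eqref{norm},
\[
\rho+v\le\|z-P_Ky\|\le\rho+s(y)+\ip n{z-y}+\frac{\|z-y\|^2}{2\rho}.
\]
These two relations give (ii).

For (iii), let $\Sigma_t=\{s=t\}$. Fix $0<t<\rho$ and put $L=(\rho+t)/(\rho-t)$. By Lemma \ref{standard}, $R_D$ maps $\Sigma_t$ bijectively onto $\Sigma_{-t}$, and its inverse $Id+(L-1)(Id-P_K)$ is $L$-Lipschitz. An $L$-Lipschitz map multiplies the Hausdorff measure $H^{d-1}$ by at most $L^{d-1}$. As $J(t)L^{d-1}\le1$, we get
\[
J(t)\int_{\Sigma_t}g\circ R_D\dd H^{d-1}\le\int_{\Sigma_{-t}}g\dd H^{d-1}.
\]
Multiply by $t$ and integrate over $0<t<\rho$. Since $\|\nabla s\|=1$ outside $K$ and $J(t)=0$ for $t\ge\rho$, the coarea formula \cite[Section 3.4]{EG} gives (iii).
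\end{proof}

In Lemmata \ref{lem2}--\ref{lem4}, the sets $C_1,\dots,C_m$ are $\rho$-admissible and $C\ne\emptyset$. No error bound is assumed. The next lemma is the main step: if no short word moves $x$ far, then some point near $x$ is close to every set.

\begin{lemma}\label{lem2}
Let $x\in\R^d$, let $\Delta>0$ and let $N\ge1$ be an integer. If $\|R_wx-x\|\le\Delta$ for all words with $|w|\le N$, then
\[
\min_{B(x,2\Delta)}F\le\max\Big\{\frac{5\sqrt d\,\Delta}{N},\ \frac{66\Delta^2}{\rho}\Big\}.
\]
\end{lemma}

\begin{proof}
Put $B=B(x,2\Delta)$, let $z$ minimize $F$ over $B$, and let $v=F(z)$. We may assume that $v>66\Delta^2/\rho$; in particular, $v>0$. The words of length one show that $v\le F(x)\le\Delta/2$.

Let $I=\{i:\dist(z,C_i)=v\}$. For $i\in I$, put $a_i=(z-P_{C_i}z)/v$ and $s_i=s_{C_i,z}$. The subdifferential of $F$ at $z$ is $\conv\{a_i:i\in I\}$. By optimality of $z$, there are weights $\mu_i\ge0$ with sum $1$ such that $\ip{\sum_I\mu_ia_i}{y-z}\ge0$ on $B$. Lemma \ref{lem1}(i) then gives
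\begin{equation}\label{weights}
\sum_{i\in I}\mu_is_i(y)\ge v\qquad(y\in B).
\end{equation}

Let $\ell(y)$ be the least length of a word $w$ with $|w|\le N$ and $R_wy\notin B$. If there is no such word, let $\ell(y)=N$. The sets $\{\ell\le k\}$ are open, so $\ell$ is a Borel function. It vanishes outside $B$ and satisfies $\ell(y)\le1+\ell(R_iy)$. Moreover, $\ell=N$ on $B(x,\Delta)$, because there
\[
\|R_wy-x\|\le\|y-x\|+\|R_wx-x\|\le2\Delta\qquad(|w|\le N).
\]
Define
\[
u(y):=\frac{2\ell(y)}N+\frac{\|y-z\|^2}{25\Delta^2}-1,\qquad g:=\mathbf 1_B\,u_+^{\,d}.
\]
Then $u\le2$ on $B$ and $u\ge1$ on $B(x,\Delta)$. Hence $2^{-d}|B|\le\int g<\infty$, and H\"older's inequality yields
\begin{equation}\label{holder}
\int_Bu_+^{\,d-1}\le\Big(\int g\Big)^{1-1/d}|B|^{1/d}\le2\int g .
\end{equation}

Fix $i\in I$ and $y\in B$ with $u(y)>0$ and $s:=s_i(y)>0$. Put $y'=R_iy$. We have
\[
\|y'-z\|\le\|y-z\|+\|R_iz-z\|\le4\Delta+2v\le5\Delta .
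\]
So if $y'\notin B$, then $u(y')\le0$. In all cases, therefore, $g(y')=u(y')_+^d$ and $u(y')\le2$. It follows that $J(s)g(y')=b^d$, where
\[
b:=(1-2s/\rho)_+\,u(y')_+\ge u(y')-4s/\rho .
\]
By Lemma \ref{lem1}(ii) and the assumption on $v$,
\[
u(y)-b\le\frac2N-\frac{4s}{25\Delta^2}\Big(v-\frac{8\Delta^2}\rho\Big)+\frac{4s}\rho
=\frac2N-\frac{4sv}{25\Delta^2}+\frac{132s}{25\rho}\le\frac2N-\frac{2sv}{25\Delta^2}.
\]
Using the convexity of $t\mapsto t^d$ on $[0,\infty)$ and then maximizing over $s$, we obtain
\[
s\big(g(y)-J(s)g(y')\big)\le d\,u(y)^{d-1}\,s\Big(\frac2N-\frac{2sv}{25\Delta^2}\Big)\le\frac{25d\Delta^2}{2vN^2}\,u(y)^{d-1}.
\]
At all other points of $\{s_i>0\}$ we have $g(y)=0$, and the left-hand side is nonpositive. By Lemma \ref{lem1}(iii) and \eqref{holder},
\[
\int s_ig\le\int_{\{s_i>0\}}s_i\big(g-J(s_i)\,g\circ R_i\big)\le\frac{25d\Delta^2}{vN^2}\int g .
\]
Average this with the weights $\mu_i$ and use \eqref{weights}. The result is $v^2\le25d\Delta^2/N^2$, as required.
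\end{proof}

We turn to Procedure \ref{proc}. Consider the process in its step (ii) on all of $[t_0,t_1]$, ignoring the stopping rule. Its jump rate is at most $\dist(y_t,C)\le\dist(y_{t_0},C)$, so it has finitely many jumps almost surely. Write $\lambda_t=\lambda(t,\xi_t,y_{t-})$ and $q_t=t\xi_t$, so that $\dot q_t=y_t$ between jumps. Define
\[
Z_t:=\exp\Big(\int_{t_0}^t\lambda_\tau\dd\tau\Big)\prod_{\text{jump times }\tau\le t}J(\lambda_\tau).
\]
The following estimate is an analogue of Jarzynski's identity \cite{Ja}.

\begin{lemma}\label{lem3}
Let $A_0=t_0^{-d}|B(x,\Delta)|^{-2}$. For $t\in[t_0,t_1]$ and every Borel function $g\ge0$ on $\R^d\times\R^d$,
\[
\E\big[Z_t\,g(q_t,y_t)\big]\le A_0\int g .
\]
\end{lemma}

\begin{proof}
Define measures $\nu_t^k$ on $\R^d\times\R^d$ by
\[
\int g\dd\nu^k_t=\E\big[Z_t\,g(q_t,y_t);\ \text{at most $k$ jumps in }[t_0,t]\big],
\]
and let $\nu_t^{-1}=0$. We show by induction on $k$ that, for all $t$, the measure $\nu_t^k$ is at most $A_0$ times Lebesgue measure. The lemma then follows by monotone convergence. Note that the density of $(q_{t_0},y_{t_0})$ is at most $A_0$.

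Regard $\lambda$ as a function of $(t,q,y)$ by putting $\xi=q/t$. Fix $t$ and $g$, and set
\[
\psi_\tau(q,y):=g\big(q+(t-\tau)y,y\big)\exp\Big(-\int_\tau^t\lambda\big(\tau',q+(\tau'-\tau)y,y\big)_-\dd\tau'\Big).
\]
The exponential is the product of the probability $\exp(-\int\lambda_+)$ that there is no jump in $(\tau,t]$ and the factor $\exp(\int\lambda)$ which $Z$ gains in that event. Decomposing according to the time $\tau$ of the last jump, if there is one, we get
\[
\int g\dd\nu_t^k=\E\,\psi_{t_0}(q_{t_0},y_{t_0})+\int_{t_0}^t\!\int\lambda_+J(\lambda_+)\,\psi_\tau\big(q,R_{i(q/\tau)}y\big)\dd\nu_\tau^{k-1}(q,y)\dd\tau,
\]
where $\lambda=\lambda(\tau,q,y)$. Apply the induction hypothesis, and then apply Lemma \ref{lem1}(iii) in the variable $y$ for each fixed $(\tau,q)$ with $\tau F(q/\tau)>h$. For the other pairs $(\tau,q)$ we have $\lambda=0$. This gives
\[
\int g\dd\nu_t^k\le A_0\int\psi_{t_0}+A_0\int_{t_0}^t\!\int\lambda(\tau,\cdot)_-\,\psi_\tau\dd\tau .
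\]
In each space integral make the volume-preserving substitution $(q,y)\mapsto(q-(t-\tau)y,y)$, with $\tau=t_0$ in the first one. With $b(\tau)=\lambda(\tau,q-(t-\tau)y,y)_-$, which is bounded in $\tau$ for fixed $(q,y)$, the right-hand side becomes
\[
A_0\int g(q,y)\Big[e^{-\int_{t_0}^tb}+\int_{t_0}^tb(\tau)e^{-\int_\tau^tb}\dd\tau\Big]\dd q\dd y .
\]
The bracket equals $1$, which completes the induction.
\end{proof}

\begin{lemma}\label{lem4}
Suppose that $28M\Delta\le\rho$ and $N\ge8M\sqrt h$. With probability at least $1/2$, the output of Procedure \ref{proc} satisfies
\[
\|R_wx-x\|>\Delta\qquad\text{or}\qquad F(\xi)\le4\Delta/M .
\]
\end{lemma}

\begin{proof}
In step (i) we have $\|R_wx-x\|=2F(x)>\Delta$. So assume that $F(x)\le\Delta/2$. Put $B=B(x,2\Delta)$. Let $\tau_*$ be the first time at which $y_t\notin B$, or $t_1$ if there is no such time. For $t\le\tau_*$ we have $\xi_t\in B$ by convexity.

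\emph{The sum of the violations.} Consider
\[
W_t:=\frac t2\big(\|y_t-\xi_t\|^2-\|\xi_t-x\|^2\big)=\frac t2\|y_t-x\|^2-\ip{q_t-tx}{y_t-x}.
\]
Between jumps and before $\tau_*$, we have $\dot W_t=-\frac12\|y_t-x\|^2\ge-2\Delta^2$. At a jump time $t\le\tau_*$, we have $tF(\xi_t)>h$ and $\|y_{t-}-\xi_t\|\le4\Delta$. By Lemma \ref{lem1}(ii) with $z=\xi_t$,
\[
W_t-W_{t-}\ge2\lambda_t\Big(h-\frac{8t_1\Delta^2}\rho\Big)=2\lambda_th\Big(1-\frac{4M\Delta}\rho\Big)\ge\lambda_th .
\]
Further, $\|y_{\tau_*}-x\|\le2\Delta+2F(x)\le3\Delta$. Hence $W_{\tau_*}\le(\frac92+6)t_1\Delta^2$, while $W_{t_0}\ge-\frac12t_1\Delta^2$. Combining these estimates gives
\begin{equation}\label{length}
\sum_{\text{jump times }t\le\tau_*}\lambda_t\le\frac{13t_1\Delta^2}{h}\le7M\Delta .
\end{equation}

\emph{The number of jumps.} Let $N_*$ be the number of jumps in $[t_0,\tau_*]$. Since the jump rate is $(\lambda_t)_+$, the expectation of the sum in \eqref{length} equals $\E\int_{t_0}^{\tau_*}(\lambda_t)_+^2\dd t$. By the Cauchy--Schwarz inequality,
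\[
\E N_*=\E\int_{t_0}^{\tau_*}(\lambda_t)_+\dd t\le\sqrt{7M\Delta\,t_1}\le2M\sqrt h .
\]
So the event $N_*\ge N$ has probability at most $1/4$.

\emph{The final residual.} Let $\mathcal B$ be the event that $y_t\in B$ for all $t\le t_1$ and $F(\xi_{t_1})>4\Delta/M$. The function $U_t=(tF(\xi_t)-h)_+$ is Lipschitz in $t$. Also $U_{t_0}=0$, because $F(\xi_{t_0})\le3\Delta/2$.

We claim that $\dot U_t\le\lambda_t$ almost everywhere. Let $t\in(t_0,t_1)$ be a point of differentiability of $U$ which is not a jump time. If $U_t=0$, then $\dot U_t=0=\lambda_t$. If $U_t>0$, put $i=i(\xi_t)$. The function $\tau\mapsto\tau\dist(\xi_\tau,C_i)-h$ is a minorant of $U$ which touches it at $t$, so the two derivatives at $t$ agree. If $a$ is the gradient of $\dist(\cdot,C_i)$ at $\xi_t$, then Lemma \ref{lem1}(i) gives
\[
\dot U_t=\dist(\xi_t,C_i)+\ip a{y_t-\xi_t}\le\lambda_t .
\]
This proves the claim.

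On $\mathcal B$ we have $t_1F(\xi_{t_1})>2h$, and so $\int_{t_0}^{t_1}\lambda_t\dd t\ge U_{t_1}>h$. By \eqref{length}, the product in the definition of $Z_{t_1}$ is at least $(1-14M\Delta/\rho)^d\ge2^{-d}$ on $\mathcal B$. Thus $Z_{t_1}\ge2^{-d}e^h=(8M)^d$ on $\mathcal B$. Lemma \ref{lem3}, applied to the indicator function of $(t_1B)\times B$, yields
\[
(8M)^d\,\mathbb P(\mathcal B)\le A_0t_1^d|B|^2=(4M)^d .
\]
Hence $\mathbb P(\mathcal B)\le2^{-d}\le1/4$.

With probability at least $1/2$, therefore, $N_*<N$ and $\mathcal B$ does not occur. In that event the procedure stops at $\tau_*$. Either $F(\xi)\le4\Delta/M$, or $R_wy_{t_0}=y_{\tau_*}\notin B$. In the latter case
\[
\|R_wx-x\|\ge\|R_wy_{t_0}-x\|-\|y_{t_0}-x\|>\Delta .\qedhere
\]
\end{proof}

The last lemma constructs the sets for the lower bound. Let $d\ge3$ and fix a unit vector $e$. Let $u_1,\dots,u_d\in e^\perp$ be the unit vertices of a regular simplex centred at the origin. Write $\omega(y)=y-\ip yee$ and $t_j(y)=\ip y{u_j}$. Then
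\begin{equation}\label{simplex}
\ip{u_i}{u_j}=-\frac1{d-1}\quad(i\ne j),\qquad\sum_jt_j(y)=0,\qquad\sum_jt_j(y)^2=\frac d{d-1}\|\omega(y)\|^2 .
\end{equation}

\begin{lemma}\label{lem5}
Let $\kappa\ge2$, $\delta>0$, $v=\delta/\kappa$ and $16v\le\rho\le\infty$. Put $A=\min\{\delta,125\sqrt{v\rho}\}$. There exist $\rho$-smooth sets $C_1,\dots,C_d$, a point $p\in C\cap\R e$ and a convex set $\Omega$ with the following properties, where $\eta(y):=\ip{y-p}e$.
\begin{enumerate}
\item The set $C$ has an interior point, $\eta\le0$ on $C$, and $\dist(\cdot,C)\le\kappa F$ on $\R^d$.
\item We have $p+\delta e\in\Omega$, $R_i\Omega\subset\Omega$ for each $i$, and $\|\omega(y)\|\le A$ on $\Omega$.
\item If $y\in\Omega$, $s=\dist(y,C_i)>0$ and $y'=R_iy$, then
\begin{gather*}
\kappa\big(\eta(y)-\eta(y')\big)\le2s,\qquad s\le t_i(y)_++8000v,\\
t_i(y')\le2v,\qquad t_j(y')\le t_j(y)_++4s/d\quad(j\ne i).
\end{gather*}
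\end{enumerate}
\end{lemma}

\begin{proof}
Put $\gamma=1/\kappa$, $\bar\gamma=\sqrt{1-\gamma^2}\ge\sqrt3/2$ and $a_i=\gamma e+\bar\gamma u_i$. For $p\in\R e$ and $y\in B(p,\delta)$,
\begin{equation}\label{coord}
\ip{y-p}{a_i}=\gamma\eta(y)+\bar\gamma t_i(y),\qquad|\gamma\eta(y)|\le v .
\end{equation}

Suppose first that $\rho=\infty$. Take $C_i=\{y:\ip y{a_i}\le0\}$, $p=0$ and $\Omega=B(0,\delta)$. Then $-e$ is an interior point of $C$, $\sum_ia_i=d\gamma e$, and $y-\kappa F(y)e\in C$ for all $y$. This proves (i), and (ii) is clear. Part (iii) follows from \eqref{simplex} and \eqref{coord}, because $s=\ip y{a_i}$ and $y'=y-2sa_i$.

Now let $\rho<\infty$. We use cylinders with concurrent axes:
\[
b_i:=\bar\gamma e-\gamma u_i,\qquad L_i:=\R b_i,\qquad C_i:=L_i+B(0,\rho),\qquad p:=\kappa\rho e .
\]
The vectors $a_i,b_i$ form an orthonormal basis of the span of $e$ and $u_i$. Also $p-\rho a_i\in L_i$, so that $p\in C$ and $\ip p{a_i}=\rho$.

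\emph{Proof of (i).} By \eqref{simplex},
\[
\frac1d\sum_i\dist(y,L_i)^2=\gamma^2\ip ye^2+\Big(1-\frac{\gamma^2}{d-1}\Big)\|\omega(y)\|^2\ge\gamma^2\|y\|^2 .
\]
Therefore $B(0,\rho)\subset C\subset B(0,\kappa\rho)$, and $\eta\le0$ on $C$. For any $y$, the point $\hat y=\rho y/(\rho+F(y))$ lies in $C$, and $\|y-\hat y\|=F(y)\|\hat y\|/\rho\le\kappa F(y)$.

\emph{Proof of (ii).} Put $\Lambda=\sqrt{v\rho}\ge4v$ and
\[
\mu(y):=\max_jt_j(y)\in[0,\|\omega(y)\|],\qquad\Psi(y):=\|\omega(y)\|^2+20v\mu(y).
\]
Define
\[
\Omega:=\big\{y\in B(p,\delta):\ F(y)\le\rho,\ \Psi(y)\le(125\Lambda)^2\big\}.
\]
This set is convex and $\|\omega\|\le A$ on it. It contains $p+\delta e$, where $F=v$ and $\Psi=0$. It remains to prove invariance.

Let $y\in\Omega$, $s=\dist(y,C_i)\in(0,\rho]$ and $y'=R_iy$. Since $p\in C$, we have $y'\in B(p,\delta)$. Moreover,
\begin{equation}\label{combination}
y'=(1-\alpha)y+\alpha\ip y{b_i}b_i,\qquad\alpha=\frac{2s}{\rho+s}\in(0,1],\qquad\gamma\|y\|\le\rho+v .
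\end{equation}
The distance from $\ip y{b_i}b_i$ to any $L_j$ is at most $\|y\|\,\|b_i-b_j\|\le\sqrt3(\rho+v)\le2\rho$. By convexity, $F(y')\le\rho$.

To estimate $\Psi(y')$, let $\bar y=P_{C_i}y=(y+y')/2\in B(p,\delta)$. Write $y=\bar y+sn$ and $y'=\bar y-sn$. The unit vector $n$ is orthogonal to $b_i$, and $\bar y-\rho n\in L_i$. Write
\[
n=a_i\cos\varphi+n^\perp,\qquad n^\perp\perp e,u_i,\qquad\|n^\perp\|=\sin\varphi,\qquad\chi:=1-\cos\varphi .
\]
Then $\ip{\bar y-p}{a_i}=-\rho\chi$. With $\tilde v:=\gamma\eta(\bar y)\in[-v,v]$, relation \eqref{coord} gives
\begin{equation}\label{mid}
\omega(\bar y)=-\frac{\rho\chi+\tilde v}{\bar\gamma}\,u_i+\rho n^\perp,\qquad\omega(n)=\bar\gamma u_i\cos\varphi+n^\perp .
\end{equation}
Since $\sin^2\varphi=\chi(1+\cos\varphi)$, it follows that
\begin{equation}\label{energy}
\|\omega(y')\|^2-\|\omega(y)\|^2=-4s\ip{\omega(\bar y)}{\omega(n)}=4s(\tilde v\cos\varphi-\rho\chi)\le4s(v-\rho\chi).
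\end{equation}

If $\rho\chi\ge11v$, then \eqref{energy} and $\mu(y')\le\mu(y)+2s$ give $\Psi(y')\le\Psi(y)$.

Suppose that $\rho\chi<11v$. Then $\rho\|n^\perp\|\le\rho\|n-a_i\|=\rho\sqrt{2\chi}\le\sqrt{22}\,\Lambda$. By \eqref{mid},
\[
\|\omega(\bar y)\|^2\le\tfrac43(12v)^2+22\Lambda^2\le(6\Lambda)^2 .
\]
As $s\le\rho$, we conclude that
\[
\|\omega(y)-s\bar\gamma u_i\|\le11\Lambda,\qquad\|\omega(y')+s\bar\gamma u_i\|\le11\Lambda .
\]
Hence $\mu(y)\ge s\bar\gamma-11\Lambda$ and, because $d\ge3$, $\mu(y')\le s\bar\gamma/2+11\Lambda$. Together with \eqref{energy}, this gives
\[
\Psi(y')-\Psi(y)\le4sv+20v(22\Lambda-s\bar\gamma/2)\le4v(110\Lambda-s).
\]
If $s\ge110\Lambda$, then again $\Psi(y')\le\Psi(y)$. If $s<110\Lambda$, then $\|\omega(y')\|\le121\Lambda$, and $\Psi(y')\le(121\Lambda+10v)^2\le(125\Lambda)^2$. In every case $y'\in\Omega$.

\emph{Proof of (iii).} First, $\eta(y)-\eta(y')=2s\gamma\cos\varphi\le2s\gamma$. Next, $y=p+\eta(y)e+\omega(y)$, and $\dist(\cdot,L_i)$ is a seminorm whose value at $e$ is $\gamma$. By \eqref{norm},
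\[
\rho+s\le v+\|\rho a_i+\omega(y)\|\le v+\rho+\bar\gamma t_i(y)+\frac{\|\omega(y)\|^2}{2\rho}\le\rho+t_i(y)_++8000v .
\]
Further, $\ip{y'-p}{a_i}=(\rho-s)\cos\varphi-\rho\le0$, so \eqref{coord} gives $t_i(y')\le v/\bar\gamma\le2v$. Finally, for $j\ne i$ we have $t_j(b_i)=\gamma/(d-1)$, and \eqref{combination} gives
\[
t_j(y')\le t_j(y)_++\frac{2s(\rho+v)}{\rho(d-1)}\le t_j(y)_++\frac{4s}d .\qedhere
\]
\end{proof}

\section{Proofs of the main results}\label{sec5}

Two consequences of Lemma \ref{fejer} are used in the first two proofs. For every control, the iterates remain in $B(P_Cx_0,\delta)\subset B(x_0,2\delta)$, so \eqref{EB} holds within distance $\delta$ of each iterate. Also, $\|x_k-P_Cx_n\|\le\dist(x_n,C)$ for $k\ge n$. Hence, if $\dist(x_n,C)\to0$, the iterates converge to some $x_*\in C$ with $\|x_n-x_*\|\le2\dist(x_n,C)$.

\begin{proof}[\textbf{Proof of Theorem \ref{thm1}}]
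(i) We choose the blocks one at a time. If $E_n=0$, any block will do. Otherwise put $N=r-2$ and
\[
\theta=\min\Big\{\frac{N^2}{d\kappa^2},\frac1{\Gamma(E_n)}\Big\}\le1,\qquad\Delta=\frac{E_n\sqrt\theta}{10}.
\]
On $B(x_n,2\Delta)$ we have $\dist(\cdot,C)\ge0.8E_n$, and hence $F\ge0.8E_n/\kappa$ by \eqref{EB}. On the other hand,
\begin{equation}\label{two}
\frac{5\sqrt d\,\Delta}N\le\frac{0.5E_n}\kappa,\qquad\frac{66\Delta^2}\rho\le\frac{0.66E_n^2}{\rho\,\Gamma(E_n)}\le\frac{0.66E_n}\kappa .
\end{equation}
So the conclusion of Lemma \ref{lem2} fails, and there is a word with $|w|\le N$ and $\|R_wx_n-x_n\|>\Delta$. By Lemma \ref{fejer}, the choice $S_n=\cT_w$ gives $E_{n+1}^2\le(1-\theta/400)E_n^2$. The one-letter word $(i(x_n))$ gives $E_{n+1}^2\le E_n^2-F(x_n)^2\le(1-\kappa^{-2})E_n^2$. Taking the better of these two words proves the estimate. Convergence follows because $E_n\to0$.

(ii) Write $\Gamma=\Gamma(\delta)$. If $\kappa^2\le d\Gamma$, then $\cN=\kappa^2$, and we take $r=3$ and $n=\lceil2\kappa^2\rceil$. Otherwise take
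\[
r=2+\big\lceil\kappa\sqrt{d/\Gamma}\,\big\rceil\le4\kappa\sqrt{d/\Gamma}.
\]
Then $\theta_k\ge1/(400\Gamma)$ for all $k$, and we take $n=\lceil800\Gamma\rceil$. In both cases $E_n^2\le e^{-2}E_0^2\le E_0^2/4$ and $rn=O(\cN)$.

(iii) Use $\lceil\log_2(1/\varepsilon)\rceil$ stages. Stage $j=0,1,\dots$ starts with an error of at most $2^{-j}\delta$. By the argument for (ii), with $\Gamma(2^{-j}\delta)$ in place of $\Gamma$, it halves the error with
\[
O\Big(\kappa\sqrt d\,\big(1+2^{-j/2}\sqrt{\kappa\delta/\rho}\,\big)\Big)
\]
reflections. Summing over $j$ gives the assertion.

(iv) Let $C_i=B(c_i,\rho_i)$. Take $z\notin C$, and put $p=P_Cz$ and $t=\|z-p\|$. There is an index $i$ with $\|p-c_i\|=\rho_i$ and $\ip{p-c_i}{z-p}\ge0$, since otherwise a short step from $p$ towards $z$ would remain in $C$. Hence
\[
F(z)\ge\sqrt{\rho_i^2+t^2}-\rho_i\ge\frac{t^2}{2\bar\rho+t}.
\]
Repeat the proof of (i) with $3\bar\rho/\rho$ in place of $\Gamma(E_n)$. On $B(x_n,2\Delta)$ we now also have
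\[
F\ge\frac{0.64E_n^2}{2.8\,\bar\rho}>\frac{0.22E_n^2}{\bar\rho}\ge\frac{66\Delta^2}\rho .
\]
This replaces the second estimate in \eqref{two}. The rest of the proofs of (i) and (ii) is unchanged.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm2}}]
(i) Assume inductively that $\dist(x_n,C)\le\delta_n\le\delta$. Since $\|x_n-\xi\|\le\delta$, the error bound \eqref{EB} gives $\dist(x_n,C)\le\|x_n-\xi\|+\kappa F(\xi)$. By Lemma \ref{fejer}, the expression defining $\delta_{n+1}^2$ is at least $\dist(x_{n+1},C)^2$. So $\delta_{n+1}$ is well defined, and $\dist(x_{n+1},C)\le\delta_{n+1}\le\delta_n$.

Condition on the first $n$ iterations and suppose that $\delta_n>0$. We have $M\ge1$, $N\ge8M\sqrt h$ and $28M\Delta=\kappa\delta_n/\Gamma\le\rho$. By Lemma \ref{lem4}, with probability at least $1/2$ one of two things happens. Either $\|x_{n+1}-x_n\|>\Delta/2=\delta_n/(56\sqrt\Gamma)$, or
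\[
\|x_n-\xi\|+\kappa F(\xi)\le2\Delta+\frac{4\kappa\Delta}M\le\frac{\delta_n}{14}+\frac{\delta_n}7 .
\]
In both cases $\delta_{n+1}^2\le(1-1/(3200\Gamma))\delta_n^2$. As $\delta_{n+1}\le\delta_n$ always holds, the bound for $\E\,\delta_n^2$ follows. The nonincreasing sequence $\delta_n$ therefore tends to $0$ almost surely, and the iterates converge to a point of $C$.

(ii) It suffices to perform $n=\lceil12800\,\Gamma\rceil$ iterations. Each uses at most $2r$ reflections and, on average, at most $2+\frac32Md\log(16M)$ searches for the most remote set. Since $\Gamma M=\kappa\sqrt\Gamma$ and $1\le M\le\kappa$, both counts follow.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm3}}]
Put $v=\delta/\kappa$. We may assume that $\rho\ge16v$. Indeed, if $\rho<16v$, then $16v$-smooth sets are $\rho$-smooth, and the value of \eqref{law} for the radius $16v$ is at least $\kappa^2/4\ge\cN/4$.

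Take the sets of Lemma \ref{lem5} and $x_0=p+\delta e$. By part (i) of that lemma, $\dist(\cdot,C)\ge\eta$, and assertion (i) of the theorem holds.

For (ii), put $\beta=2v+4A/\sqrt d$ and consider the convex functions
\[
\Phi(y):=\sum_{j=1}^d\big(t_j(y)-\beta\big)_+,\qquad\Xi(y):=4\Phi(y)-\kappa\eta(y).
\]
Let $y\in\Omega$, $s=\dist(y,C_i)>0$ and $y'=R_iy\in\Omega$. We compare $\Phi(y')$ with $\Phi(y)$ by means of Lemma \ref{lem5}(iii). The $i$-th term is at least $s-8000v-\beta$ at $y$, and it is zero at $y'$. Any other term increases by at most $4s/d$, and it can increase only if $t_j(y')>\beta$. By \eqref{simplex}, the number of such $j$ is at most $3A^2/(2\beta^2)\le d/8$. Thus
\[
\Phi(y')-\Phi(y)\le-s/2+8000v+\beta .
\]
Since $\kappa(\eta(y)-\eta(y'))\le2s$, we obtain
\[
\Xi(R_iy)\le\Xi(y)+4(8000v+\beta)\qquad(y\in\Omega).
\]
This inequality is trivially true when $y\in C_i$.

The set $\Omega$ is convex and invariant, the function $\Xi$ is convex, and $\Xi(x_0)=-\kappa\delta$. By induction on $N$, every point $y$ reachable from $x_0$ with $N$ reflections lies in $\Omega$ and satisfies
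\[
-\kappa\eta(y)\le\Xi(y)\le-\kappa\delta+4N(8000v+\beta).
\]
If $\dist(y,C)\le\delta/2$, then $\eta(y)\le\delta/2$, and hence
\[
N\ge\frac{\kappa\delta}{8\,(8002v+4A/\sqrt d)} .
\]
Finally, $\kappa\delta/v=\kappa^2$ and
\[
\frac\delta A\ge\frac1{125}\max\Big\{1,\sqrt{\kappa\delta/\rho}\Big\}\ge\frac{\sqrt{\Gamma(\delta)}}{125\sqrt2}.
\]
Therefore $N\ge c\,\cN$ with an absolute constant $c>0$.
\end{proof}

\end{document}
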